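\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\DeclareMathOperator*{\argmin}{argmin}

\title{Stochastic Nonconvex Bilevel Optimization:\\
A Short Proof Without a Stability Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short proof of the convergence theorem of Cortild, Staudigl,
Peypouquet and Cartis for stochastic dynamic barrier gradient descent (SDBGD).
Their analysis rests on a Lipschitz estimate for the search direction and on two
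coupled descent inequalities. Ours uses the optimality condition of a scalar
quadratic and a single descent inequality. It recovers their residual bounds for
all admissible parameters, with no larger constants, as well as their
horizon-dependent and anytime rates. It also shows that smaller batches suffice:
$(\varepsilon,\varepsilon)$-stationarity is reached with $\cO(\varepsilon^{-3})$
upper-level and $\cO(\varepsilon^{-4})$ lower-level stochastic gradients, in place
of $\cO(\varepsilon^{-4})$ and $\cO(\varepsilon^{-7})$.
\end{abstract}

\section{Introduction}

This paper concerns the \emph{simple bilevel program}
\begin{equation}\label{eq:P}\tag{P}
  \min_{x\in\cH}\Big\{f(x)\colon\quad x\in\argmin_{y\in\cH}g(y)\Big\},
\end{equation}
in which $f$ and $g$ are smooth, possibly nonconvex, and known only through noisy
gradients. The aim is to find a point where both $\nabla g$ and
$\nabla f+\lambda\nabla g$ are small, for some $\lambda\ge0$.

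Dynamic Barrier Gradient Descent (DBGD), due to Gong et al.~\cite{gong}, steps
along such a combination with an adaptive multiplier $\lambda$. Cao et
al.~\cite{cao} established its complexity for exact gradients. They write one
descent inequality per level, and decouple the two by solving an implicit
inequality. Ahmadi et al.~\cite{ahmadi} treated noisy gradients by regularizing
the multiplier, but their fastest rates need a ``rare-visit'' assumption on the
trajectory.

Cortild et al.~\cite{cortild} dispensed with that assumption through a different
regularization, called SDBGD. Their main result is
\cite[Theorem~A.7]{cortild}, from which the rates in
\cite[Corollaries~3.1 and~3.2]{cortild} follow. To our knowledge, theirs is the
only proof available. It has six lemmas. The longest is a stability lemma, which
bounds the distance between the sampled direction $\hat d$ and the exact direction
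$d$ by differentiating a piecewise smooth map in each of its two arguments. The
resulting error is then carried through the decoupling argument of \cite{cao}.

We never estimate $\hat d-d$. The exact multiplier minimizes a scalar quadratic,
so any competitor gives an upper bound on $\|d\|$. We take as competitor the
\emph{mean of the sampled multiplier} $\hat\lambda$. With regularization $\rho$,
barrier parameter $\beta$ and lower-level variance at most $\nu_g^2$, this gives
\[
  \|d\|^2\le\beta^2\|\nabla g\|^2
  +\Big(1+\frac{\nu_g^2}{\rho}\Big)\,
  \E\big[\|\hat d\|^2+\rho\hat\lambda^2\big].
\]
The expectation on the right is precisely the quantity that appears in the descent
inequality for a penalty function $f+mg$. The term $\rho\lambda^2$, which is
dropped in \cite[Lemma~A.4]{cortild}, thus absorbs the noise.
Table~\ref{tab:comparison} shows the effect on the complexity.

\begin{table}[ht]
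\centering\small
\caption{Cost of $(\varepsilon,\varepsilon)$-stationarity, for analyses that make
no assumption on the trajectory.}
\label{tab:comparison}
\medskip
\begin{tabular}{|l|ccc|l|}\hline
\textbf{Algorithm}&\textbf{Iterations}&\textbf{Upper}&\textbf{Lower}
&\textbf{Control of the Noise}\\ \hline
DBGD \cite{cao}&$\cO(\varepsilon^{-2})$&$\cO(\varepsilon^{-2})$
&$\cO(\varepsilon^{-2})$&None (exact gradients)\\
VR-PR-SDBPG \cite{ahmadi}&$\cO(\varepsilon^{-4})$&$\cO(\varepsilon^{-6})$
&$\cO(\varepsilon^{-8})$&Lipschitz stability\\
SDBGD \cite{cortild}&$\cO(\varepsilon^{-2})$&$\cO(\varepsilon^{-4})$
&$\cO(\varepsilon^{-7})$&Lipschitz stability\\ \hline
SDBGD (this analysis)&$\cO(\varepsilon^{-2})$&$\cO(\varepsilon^{-3})$
&$\cO(\varepsilon^{-4})$&Averaged multiplier\\ \hline
\end{tabular}
\end{table}

Several ingredients have precedents. A penalty serves as a Lyapunov function for
continuous-time DBGD in \cite{gong}, and its discrete analogue is discussed in
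\cite{cao} for bounded multipliers. Deriving descent from the optimality condition
of a \emph{sampled} subproblem is standard for stochastic proximal methods
\cite{glz}. Closest in spirit is the analysis of stochastic multi-gradient descent
by Chen \cite{chen}, which uses regularity of the norm of the direction in place
of regularity of the direction. Inequality~\eqref{eq:size} below comes from
\cite{cao}, and the final weighted summation is that of \cite{cortild}.

\medskip\noindent\textbf{Contributions.}
We prove residual bounds for SDBGD (Theorem~\ref{thm:main}) from three short
lemmas, with no stability estimate and no implicit inequality. These bounds imply
\cite[Theorem~A.7]{cortild} term by term (Corollary~\ref{cor:source}). They also
give the rates of \cite{cortild} for a larger family of schedules
(Corollary~\ref{cor:rates}), which lowers the oracle complexity
(Corollary~\ref{cor:oracle}). No result from the works above is used without
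proof.

\section{Problem Setup and Stationarity}

Throughout, $\cH$ is a real Hilbert space, and $f=\E[f_\xi]$ and $g=\E[g_\zeta]$
are differentiable functions on $\cH$. The hypotheses are those of \cite{cortild},
except that $g$ need not attain its infimum.

\begin{assumption}\label{ass:main}
For some $L_f,L_g,G_f>0$ and $\sigma_f,\sigma_g\ge0$:
\begin{enumerate}
\item $f$ and $g$ are bounded below, $\nabla f$ is $L_f$-Lipschitz, and
$\nabla g$ is $L_g$-Lipschitz;
\item $\|\nabla f(x)\|\le G_f$ at every $x\in\cH$;
\item at every $x\in\cH$, the vectors $\nabla f_\xi(x)$ and $\nabla g_\zeta(x)$
have means $\nabla f(x)$ and $\nabla g(x)$, and
\[
  \E\|\nabla f_\xi(x)-\nabla f(x)\|^2\le\sigma_f^2,\qquad
  \E\|\nabla g_\zeta(x)-\nabla g(x)\|^2\le\sigma_g^2 .
\]
\end{enumerate}
\end{assumption}

\begin{definition}[$(\varepsilon_f,\varepsilon_g)$-stationarity \cite{cao}]
We call $x$ \emph{$(\varepsilon_f,\varepsilon_g)$-stationary} when
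$\|\nabla g(x)\|^2\le\varepsilon_g$ and
$\|\nabla f(x)+\lambda\nabla g(x)\|^2\le\varepsilon_f$ for some $\lambda\ge0$.
\end{definition}

As in \cite{cortild}, both inequalities are understood in expectation when $x$ and
$\lambda$ are random.

\section{Stochastic Dynamic Barrier Gradient Descent}

We recall the method of \cite{cortild}. Fix $x_0\in\cH$ and deterministic
regularization parameters $\rho_k>0$, batch-sizes $B_{f,k},B_{g,k}\ge1$,
step-sizes $\eta_k$ and barrier parameters $\beta_k$, with
\begin{equation}\label{eq:step}
  0<\eta_k\le\frac1{2L_f+4L_g}\quad\text{and}\quad0<\beta_k\le1 .
\end{equation}

\medskip\noindent\textbf{Algorithm 1 (SDBGD).} For $k=0,\dots,K-1$, let $\hat u_k$
be the average of $B_{f,k}$ fresh independent samples of $\nabla f_\xi(x_k)$, and
$\hat v_k$ that of $B_{g,k}$ fresh independent samples of $\nabla g_\zeta(x_k)$.
Set
\[
  \hat\lambda_k=\frac{[\beta_k\|\hat v_k\|^2-\langle\hat u_k,\hat v_k\rangle]_+}
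  {\|\hat v_k\|^2+\rho_k},\qquad
  \hat d_k=\hat u_k+\hat\lambda_k\hat v_k,\qquad
  x_{k+1}=x_k-\eta_k\hat d_k .
\]

The same formulas, applied to $u_k=\nabla f(x_k)$ and $v_k=\nabla g(x_k)$, define
the exact multiplier $\lambda_k\ge0$ and the exact direction
$d_k=u_k+\lambda_kv_k$. The output is $x_{N_K}$, where $N_K$ is independent of the
samples and
\[
  \mathbb P(N_K=k)=\frac{\eta_k\beta_k}{S_K}\quad(0\le k<K),\qquad
  S_K=\sum_{k=0}^{K-1}\eta_k\beta_k .
\]

The next statement is proved in Appendix~\ref{app:rates}. Implied constants depend
on neither $k$ nor $K$.

\begin{corollary}[Convergence Rates]\label{cor:rates}
Suppose that Assumption~\ref{ass:main} and \eqref{eq:step} hold. Fix
$a\in(0,1/3)$, let $n_k\equiv K$ or $n_k=k+1$, and take $\eta_k\propto n_k^{-a}$,
$\beta_k\propto n_k^{3a-1}$ and
\begin{equation}\label{eq:schedule}
  \rho_k=\cO(n_k^{-1}),\qquad B_{f,k}^{-1}=\cO(n_k^{2a-1}),\qquad
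  B_{g,k}^{-1}=\cO(\rho_k).
\end{equation}
\begin{enumerate}
\item \textbf{(Horizon-Dependent)} If $n_k\equiv K\ge1$, then
\[
  \E\|d_{N_K}\|^2=\cO(K^{2a-1})\quad\text{and}\quad
  \E\|\nabla g(x_{N_K})\|^2=\cO(K^{-2a}).
\]
\item \textbf{(Anytime)} If $n_k=k+1$, then for all $K\ge2$ we have
$\E\|\nabla g(x_{N_K})\|^2=\cO(K^{-2a}\log K)$ and
\[
  \E\|d_{N_K}\|^2=
  \begin{cases}
    \cO(K^{-2a})&\text{if }0<a<1/4,\\
    \cO(K^{2a-1}\log K)&\text{if }1/4\le a<1/3.
  \end{cases}
\]
\end{enumerate}
\end{corollary}

This contains \cite[Corollary~3.1]{cortild}. The schedules there use the same
$\eta_k$ and $\beta_k$, with $\rho_k$, $B_{f,k}$ and $B_{g,k}$ of orders
$n_k^{2a-2}$, $n_k^{2-4a}$ and $n_k^{4-6a}$, and these satisfy
\eqref{eq:schedule} because $a<1/2$. Choosing the smallest batches that
\eqref{eq:schedule} allows improves \cite[Corollary~3.2]{cortild}.

\begin{corollary}[Oracle Complexity]\label{cor:oracle}
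In the horizon-dependent case, take $a=1/4$, $\rho_k=1/K$,
$B_{f,k}=\lceil\sqrt K\rceil$ and $B_{g,k}=K$. Both residuals are then
$\cO(K^{-1/2})$. Hence $K=\cO(\varepsilon^{-2})$ iterations give an
$(\varepsilon,\varepsilon)$-stationary point, at a cost of $\cO(\varepsilon^{-3})$
upper-level and $\cO(\varepsilon^{-4})$ lower-level stochastic gradients.
\end{corollary}

\section{Conclusion}

The guarantees for SDBGD follow from the optimality condition of its multiplier.
Testing the sampled condition at a penalty weight gives descent, and testing the
exact condition at the averaged multiplier converts descent into stationarity. The
argument also covers the multiplier of \cite{ahmadi} (Remark~\ref{rem:ahmadi}), so
neither regularization needs a rare-visit assumption.

\medskip\noindent\textbf{Open Question.} Our rates use $\rho_k\to0$ and a
lower-level variance of order at most $\rho_k$, so the batches must grow.
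\begin{quote}
\emph{Can a dynamic barrier method attain the oracle complexity of
Corollary~\ref{cor:oracle} with bounded batch-sizes?}
\end{quote}

\begin{thebibliography}{9}
\bibitem{ahmadi} M.~M. Ahmadi, J.~Cao, A.~Mokhtari, and E.~Yazdandoost Hamedani.
Stochastic Dynamic Barrier Perturbed Gradient Methods for Nonconvex Simple Bilevel
Optimization. arXiv:2607.10957, 2026.
\bibitem{cao} J.~Cao, R.~Jiang, E.~Yazdandoost Hamedani, and A.~Mokhtari.
On the Complexity of Finding Stationary Points in Nonconvex Simple Bilevel
Optimization. In \emph{Advances in Neural Information Processing Systems},
volume~38. arXiv:2507.23155, 2025.
\bibitem{chen} L.~Chen. Improved Convergence Rates for Stochastic Multi-Gradient
Descent which Close the Gap: A Proof by AI. arXiv:2607.18174, 2026.
\bibitem{cortild} D.~Cortild, M.~Staudigl, J.~Peypouquet, and C.~Cartis.
Stochastic Nonconvex Bilevel Optimization: Improved Rates Without Rare-Visit
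Assumption. arXiv:2609.06580, 2026.
\bibitem{glz} S.~Ghadimi, G.~Lan, and H.~Zhang. Mini-batch Stochastic
Approximation Methods for Nonconvex Stochastic Composite Optimization.
\emph{Mathematical Programming}, 155:267--305, 2016.
\bibitem{gong} C.~Gong, X.~Liu, and Q.~Liu. Automatic and Harmless Regularization
with Constrained and Lexicographic Optimization: A Dynamic Barrier Approach.
In \emph{Advances in Neural Information Processing Systems}, volume~34, 2021.
\end{thebibliography}

\appendix
\section{Proofs}

Assumption~\ref{ass:main} and \eqref{eq:step} remain in force. We write $\E_k$ for
the expectation given all samples drawn before iteration $k$, and set
\begin{gather*}
  \nu_{f,k}^2=\frac{\sigma_f^2}{B_{f,k}},\qquad
  \nu_{g,k}^2=\frac{\sigma_g^2}{B_{g,k}},\qquad
  \kappa_k=\frac{\nu_{g,k}^2}{\rho_k},\qquad
  \omega_k^2=\rho_k+\nu_{g,k}^2,\\
  \mu_k=\frac1{4L_g\eta_k},\qquad m_k=\mu_k+\beta_k,\qquad
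  \Phi_k=f-\inf f+m_k(g-\inf g),\\
  \delta_k=\Phi_k(x_k)-\E_k\Phi_k(x_{k+1}),\qquad
  Z_k=\E_k\big[\|\hat d_k\|^2+\rho_k\hat\lambda_k^2\big].
\end{gather*}
Under $\E_k$, the estimators $\hat u_k,\hat v_k$ have means $u_k,v_k$ and
variances at most $\nu_{f,k}^2,\nu_{g,k}^2$. By \eqref{eq:step}, we have
$\beta_k\le1\le\mu_k$. Two quantities from \cite{cortild} are needed only to match
the constants stated there:
\[
  \tau_k^2=2\nu_{f,k}^2+2\Big(\frac{3\beta_k}2+\frac{2G_f}{\sqrt{\rho_k}}\Big)^2
  \nu_{g,k}^2,\qquad
  C_{g,k}=\beta_k\rho_k+\frac{G_f}2\sqrt{\rho_k}+\frac{\tau_k^2}{2\beta_k}
  +L_g\eta_k\tau_k^2 .
\]
We omit the index $k$ in proofs that concern a single iteration.

\subsection{Preliminary Results}

\begin{lemma}[Optimality of the Multiplier]\label{lem:opt}
For $u,v\in\cH$ and $\beta,\rho>0$, put
$\lambda=[\beta\|v\|^2-\langle u,v\rangle]_+/(\|v\|^2+\rho)$ and $d=u+\lambda v$.
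For every $t\ge0$,
\begin{subequations}
\begin{align}
  \|d\|^2+\rho\lambda^2+\beta(t-\lambda)\|v\|^2
    &\le\langle u+tv,d\rangle+\rho t\lambda,\label{eq:vi}\\
  \|d\|^2+\rho\lambda^2&\le\|u+tv\|^2+\rho t^2+\beta^2\|v\|^2,\label{eq:min}\\
  \|d-\beta v\|^2+\rho\lambda^2&\le\|u\|^2+\rho\beta^2,\label{eq:apriori}\\
  \lambda\|v\|^2&\le\beta\|v\|^2+\|u\|\,\|v\|.\label{eq:size}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
The quadratic $q(t)=\|u+(t-\beta)v\|^2+\rho t^2$ has
$q'(t)/2=\langle v,u+tv\rangle+\rho t-\beta\|v\|^2$, so $\lambda$ minimizes it on
$[0,\infty)$. Since $(t-\lambda)v=u+tv-d$, the optimality condition
$(t-\lambda)q'(\lambda)\ge0$ is \eqref{eq:vi}. Expanding the squares around
$\lambda$, the same condition gives
\begin{align*}
  \|u+tv\|^2+\rho t^2-\|d\|^2-\rho\lambda^2
  &=2(t-\lambda)\big(\langle v,d\rangle+\rho\lambda\big)
    +(t-\lambda)^2(\|v\|^2+\rho)\\
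  &\ge\big(2\beta(t-\lambda)+(t-\lambda)^2\big)\|v\|^2\ge-\beta^2\|v\|^2,
\end{align*}
which is \eqref{eq:min}. Finally, \eqref{eq:apriori} is $q(\lambda)\le q(\beta)$,
and \eqref{eq:size} is read off the formula for $\lambda$.
\end{proof}

Taking $t=0$ in \eqref{eq:min} shows, by induction, that $x_k$, $\hat d_k$ and
$\hat\lambda_k$ are square-integrable. All expectations below are therefore
finite.

\begin{lemma}[Averaged Multiplier]\label{lem:avg}
For each $k\ge0$, almost surely,
\[
  \|d_k\|^2\le\beta_k^2\|v_k\|^2+Z_k+\kappa_k\min\{Z_k,G_f^2\}.
\]
\end{lemma}

\begin{proof}
Let $t=\E_k\hat\lambda\ge0$ and $s^2=\E_k(\hat\lambda-t)^2$. Unbiasedness gives
\[
  u+tv=\E_k\hat d-\E_k\big[(\hat\lambda-t)(\hat v-v)\big].
\]
Applying the Cauchy--Schwarz inequality twice, and then Jensen's inequality,
\[
  \|u+tv\|^2\le\big(\|\E_k\hat d\|+\nu_gs\big)^2
  \le(1+\kappa)\big(\|\E_k\hat d\|^2+\rho s^2\big)\le(1+\kappa)(Z-\rho t^2).
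\]
Thus \eqref{eq:min} yields $\|d\|^2\le\beta^2\|v\|^2+(1+\kappa)Z$, which is the
claim if $Z\le G_f^2$. If $Z>G_f^2$, use \eqref{eq:min} with $t=0$ instead.
\end{proof}

\subsection{Descent Analysis and Energy Bound}

The descent inequality contains one error term, which we estimate in two ways.
This leads to two choices of constants:
\begin{align}
  c_k&=1+\kappa_k,&
  r_k&=\frac{\beta_k}{\mu_k}G_f^2+5(\nu_{f,k}+m_k\omega_k)^2;\tag{I}\label{eq:I}\\
  c_k&=1,&
  r_k&=\frac{\beta_k}{\mu_k}G_f^2+4m_kC_{g,k}.\tag{II}\label{eq:II}
\end{align}
Choice \eqref{eq:I} alone gives all the rates. Choice \eqref{eq:II} alone gives
\cite[Theorem~A.7]{cortild}.

\begin{lemma}[Penalty Descent]\label{lem:descent}
With either choice, for each $k\ge0$, almost surely,
\[
  M_k:=\max\Big\{\frac{\|d_k\|^2}{c_k},\ \mu_k\beta_k\|v_k\|^2\Big\}
  \le\frac{2\delta_k}{\eta_k}+r_k .
\]
\end{lemma}

\begin{proof}
The gradient of $\Phi$ is $(L_f+mL_g)$-Lipschitz, and
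$\eta(L_f+mL_g)=\frac14+\eta(L_f+\beta L_g)\le\frac34$. The usual quadratic upper
bound on $\Phi$ therefore gives
\[
  \frac{2\delta}\eta\ge2\,\E_k\langle u+mv,\hat d\rangle-\frac34Z .
\]
Put $T=\E_k[\langle\hat v-v,\hat d\rangle+\rho\hat\lambda]$, and apply
\eqref{eq:vi} to $(\hat u,\hat v)$ with $t=m$. Since
$\E_k\langle\hat u-u,\hat d\rangle\le\nu_f\sqrt Z$,
\[
  \E_k\langle u+mv,\hat d\rangle
  \ge Z+\beta\,\E_k\big[(m-\hat\lambda)\|\hat v\|^2\big]-\nu_f\sqrt Z-mT .
\]
By \eqref{eq:size} and Young's inequality,
\[
  2(m-\hat\lambda)\|\hat v\|^2\ge2\mu\|\hat v\|^2-2\|\hat u\|\,\|\hat v\|
  \ge\mu\|\hat v\|^2-\|\hat u\|^2/\mu .
\]
We combine these three displays, using $\E_k\|\hat v\|^2\ge\|v\|^2$,
$\E_k\|\hat u\|^2\le G_f^2+\nu_f^2$ and $\beta\le\mu$:
\begin{equation}\label{eq:energy}
  W:=Z+\mu\beta\|v\|^2\le\frac{2\delta}\eta+\frac\beta\mu G_f^2+\mathcal E,
  \qquad \mathcal E:=\nu_f^2+2\nu_f\sqrt Z+2mT-\frac Z4 .
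\end{equation}
As $\beta\le\mu$, Lemma~\ref{lem:avg} gives $\|d\|^2\le W+\kappa\min\{W,G_f^2\}$.
It remains to bound $\mathcal E$, for which we use $2y\sqrt Z-Z/4\le4y^2$.

\smallskip\emph{Choice \eqref{eq:I}.} Here $M\le W$. Cauchy--Schwarz gives
$T\le\omega\sqrt Z$, so $\mathcal E\le\nu_f^2+4(\nu_f+m\omega)^2$, and
\eqref{eq:energy} proves the claim.

\smallskip\emph{Choice \eqref{eq:II}.} Here $M\le W+\kappa G_f^2$. Write
$\hat d=(\hat d-\beta\hat v)+\beta\hat v$. Cauchy--Schwarz and
\eqref{eq:apriori} give
\[
  2T\le2\omega(G_f+\nu_f+\beta\omega)+2\beta\nu_g^2
  \le2G_f\sqrt\rho+4\beta\rho+\frac{\nu_f^2+5\beta^2\nu_g^2+\kappa G_f^2}\beta .
\]
The second step uses $\omega\le\sqrt\rho+\nu_g$,
$2G_f\nu_g\le\beta\rho+\kappa G_f^2/\beta$ and
$2\omega\nu_f\le\beta\omega^2+\nu_f^2/\beta$. Since
$2\tau^2\ge4\nu_f^2+9\beta^2\nu_g^2+16\kappa G_f^2$, it follows that
$2T\le4C_g-3(\nu_f^2+\kappa G_f^2)/\beta$. With $m\ge2\beta$, we obtain
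$\mathcal E\le5\nu_f^2+2mT\le4mC_g-\kappa G_f^2$, and \eqref{eq:energy} again
proves the claim.
\end{proof}

From now on, sums run over $k=0,\dots,K-1$.

\begin{theorem}[Residual Bounds]\label{thm:main}
Let $(\eta_k)$ and $(\beta_k)$ be nonincreasing and let $K\ge1$. Take $(c_k,r_k)$
from \eqref{eq:I} or \eqref{eq:II}, and put $c=\max_{k<K}c_k$. Then
\begin{equation}\label{eq:g}
  \E\|\nabla g(x_{N_K})\|^2
  \le\frac{4L_g}{S_K}\Big(2\eta_0\Phi_0(x_0)+\sum\eta_k^2r_k\Big).
\end{equation}
If $(\beta_k/\eta_k)$ is nonincreasing, then
\begin{equation}\label{eq:d1}
  \E\|d_{N_K}\|^2
  \le\frac c{S_K}\Big(2\beta_0\Phi_0(x_0)+\sum\eta_k\beta_kr_k\Big).
\end{equation}
If $(\beta_k/\eta_k)$ is nondecreasing, then
\begin{equation}\label{eq:d2}
  \E\|d_{N_K}\|^2\le\frac c{S_K}\,\frac{\beta_{K-1}}{\eta_{K-1}}
  \Big(2\eta_0\Phi_0(x_0)+\sum\eta_k^2r_k\Big).
\end{equation}
\end{theorem}

\begin{proof}
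Suppose that $w_k>0$ and that both $(w_k)$ and $(w_km_k)$ are nonincreasing. The
nonnegative functions $w_k\Phi_k$ are then pointwise nonincreasing in $k$, so
telescoping gives $\sum w_k\E\delta_k\le w_0\Phi_0(x_0)$. By
Lemma~\ref{lem:descent},
\[
  \sum w_k\eta_k\E M_k\le2w_0\Phi_0(x_0)+\sum w_k\eta_kr_k .
\]
We may always take $w_k=\eta_k$, because $\eta_km_k=1/(4L_g)+\eta_k\beta_k$. Then
\eqref{eq:g} and \eqref{eq:d2} follow from
\[
  \eta_k\beta_k\|v_k\|^2\le4L_g\,\eta_k^2M_k\quad\text{and}\quad
  \eta_k\beta_k\|d_k\|^2\le c\,\frac{\beta_k}{\eta_k}\,\eta_k^2M_k .
\]
If $(\beta_k/\eta_k)$ is nonincreasing, we may also take $w_k=\beta_k$, because
$\beta_km_k=\beta_k/(4L_g\eta_k)+\beta_k^2$. This gives \eqref{eq:d1}.
\end{proof}

\begin{corollary}[{Theorem A.7 of \cite{cortild}}]\label{cor:source}
Put $\Delta_f=f(x_0)-\inf f$, $\Delta_g=g(x_0)-\inf g$ and
\[
  R_k=4(G_f\tau_k+L_f\eta_k\tau_k^2)+8\beta_kC_{g,k}+\frac{C_{g,k}}{L_g\eta_k}
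  +8L_g\eta_k\beta_kG_f^2 .
\]
Under the hypotheses of \eqref{eq:g}, \eqref{eq:d1} and \eqref{eq:d2},
respectively,
\begin{align*}
  S_K\,\E\|\nabla g(x_{N_K})\|^2&\le8L_g\eta_0\Delta_f
    +(16L_g\eta_0\beta_0+4)\Delta_g
    +2\sum\big(L_g\eta_k^2R_k+\eta_kC_{g,k}\big),\\
  S_K\,\E\|d_{N_K}\|^2&\le4\beta_0\Delta_f
    +\Big(8\beta_0^2+\frac{\beta_0}{L_g\eta_0}\Big)\Delta_g
    +\sum\eta_k\beta_kR_k,\\
  S_K\,\E\|d_{N_K}\|^2&\le\frac{\beta_{K-1}}{\eta_{K-1}}
    \Big(4\eta_0\Delta_f+\Big(8\eta_0\beta_0+\frac1{L_g}\Big)\Delta_g
    +\sum\eta_k^2R_k\Big).
\end{align*}
\end{corollary}

\begin{proof}
Choice \eqref{eq:II} has $c=1$ and
$r_k=4\beta_kC_{g,k}+C_{g,k}/(L_g\eta_k)+4L_g\eta_k\beta_kG_f^2$. Hence
$r_k\le R_k$ and $2r_k\le R_k+C_{g,k}/(L_g\eta_k)$. Insert these bounds and
$\Phi_0(x_0)=\Delta_f+\big(\beta_0+\frac1{4L_g\eta_0}\big)\Delta_g$ into
Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:rates}}\label{app:rates}

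We use choice \eqref{eq:I} and treat both schedules together. By
\eqref{eq:schedule}, we have $c=\cO(1)$ and $\omega_k^2=\cO(n_k^{-1})$. Since
$m_k=\cO(n_k^a)$ and $\eta_k\beta_k\propto n_k^{2a-1}$,
\[
  r_k=\cO(n_k^{2a-1}),\qquad S_K^{-1}=\cO(K^{-2a}),\qquad
  2\eta_0\Phi_0(x_0)+\sum\eta_k^2r_k=\cO(\ell_K),
\]
where $\ell_K=\sum n_k^{-1}$. This sum equals $1$ for the horizon-dependent
schedule and is $\cO(\log K)$ for the anytime schedule. Thus \eqref{eq:g} gives
$\E\|\nabla g(x_{N_K})\|^2=\cO(K^{-2a}\ell_K)$.

If $n_k\equiv K$ or $a\ge1/4$, then $\beta_k/\eta_k\propto n_k^{4a-1}$ is
nondecreasing in $k$, and \eqref{eq:d2} gives
$\E\|d_{N_K}\|^2=\cO(K^{2a-1}\ell_K)$. Otherwise $n_k=k+1$ and $a<1/4$. The ratio
then decreases, $\beta_0\Phi_0(x_0)$ does not depend on $K$, and
$\sum\eta_k\beta_kr_k=\cO(\sum n_k^{4a-2})=\cO(1)$. In this case \eqref{eq:d1}
gives $\E\|d_{N_K}\|^2=\cO(K^{-2a})$. \qed

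\begin{remark}[The Multiplier of Ahmadi et al.]\label{rem:ahmadi}
Algorithm~1 of \cite{ahmadi} uses
$\lambda=[\beta-\langle u,v\rangle/(\|v\|^2+\rho)]_+$, which minimizes
$\|u+(t-\beta)v\|^2+\rho(t-\beta)^2$ over $t\ge0$. For this multiplier, the proofs
of \eqref{eq:vi}, \eqref{eq:min} and \eqref{eq:size} give the same inequalities
with $\sqrt{\|v\|^2+\rho}$ in place of $\|v\|$. Lemma~\ref{lem:avg} and choice
\eqref{eq:I} of Lemma~\ref{lem:descent} use no other property of the multiplier,
so they hold after this substitution for $\|v\|$ and $\|\hat v\|$. The
substitution only increases $M_k$. Corollaries~\ref{cor:rates}
and~\ref{cor:oracle} therefore apply to that algorithm too, with $d_k$ defined by
its own multiplier.
\end{remark}

\end{document}
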